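# Identification of Causal Effects with a Bunching Design When Errors Depend on Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that bunching in a treatment variable can identify its average marginal effect when the outcome error is not independent of selection. Caetano, Caetano, Goff and Nielsen (2025) obtain identification from that independence together with a sign restriction on selection. The main theorem here contains their model and allows unknown heteroskedasticity in normal, stable, Student, logistic and Laplace error components, as well as nonparametric changes of shape. The researcher need not know which case applies. Exact counterexamples show that the theorem is sharp in two directions. The sign restriction can be removed as well, both for a class of ordinary smooth errors and, for generic error distributions, in a fully nonseparable model. The analysis also corrects a factor of two in the earlier identification formula.

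## 1 Introduction

This paper shows that independence between the outcome error and selection is not needed to identify causal effects with a bunching design.

The setting is that of Caetano, Caetano, Goff and Nielsen (2025), henceforth CCGN. An endogenous treatment has a mass point at zero and a density just above it. In their application the treatment is smoking during pregnancy and the outcome is birth weight. CCGN observe that the selection bias at zero is a ratio of two densities: that of the treatment, and that of the part of the outcome explained by selection. Their main result, Theorem 3.2, recovers the second density by deconvolution.

Besides continuity conditions, that theorem has two substantive assumptions. The *sign restriction* places the mean untreated outcome of every type of nonsmoker on the same side of the marginal smoker's. *Independence* requires birth weight to have the same distribution around its mean for all types of nonsmokers, who make up 81% of their sample. It excludes any heteroskedasticity among them.

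Without independence, the ratio of the characteristic functions of the outcome at and just above zero is no longer the transform of the desired density. The key observation below is that this ratio can still be continued into the complex plane. Along a suitable ray, heteroskedasticity essentially only rotates the contribution of each type, while selection damps it. Only the marginal types survive, and the selection bias can be read from a real part. The data determine the ray.

There are three sets of results.

1. Theorem 3.1 identifies the average marginal effect under a strictly weaker condition than independence. Even under independence, it removes the implicit requirement that the error's characteristic function not vanish, and it corrects CCGN's formula, which doubles the selection bias (Proposition 2.1).
2. The theorem's growth condition cannot be weakened from $o(r)$ to $O(r)$. Its one exclusion, for normal errors, cannot be dropped either (Proposition 3.2), although smoothness of the outcome variance across the threshold can replace it (Corollary 3.3).
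3. Theorems 4.1 and 4.2 dispense with independence and the sign restriction together. Proposition 4.1 gives a necessary and sufficient condition for identification in the smooth monotone nonseparable model.

The use of bunching to address endogeneity starts with the test of Caetano (2015). Caetano, Caetano and Nielsen (2024) obtain identification from distributional shape restrictions, and Caetano, Caetano and Nielsen (2022) is a precursor of CCGN. I know of no earlier nonparametric point identification result for this design that allows the dependence considered here.

Several tools are borrowed. Analytic continuation and complex contours are used in deconvolution with independent noise by Gassiat, Le Corff and Lehéricy (2022) and Belomestny and Goldenshluger (2021). Jumps in deconvolution are studied by Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006). Bruni and Koch (1985) study normal mixtures with unknown mean and variance functions. Le et al. (2026) and Nguyen and Nguyen (2026) show that normal location-scale mixing laws are not identified in general, the latter by stopping a Brownian motion. The normal counterexample below is an instance of that mechanism, made explicit by the method of images (Daniels, 1982; Lerche, 1986). Topological genericity is used for identification by Loh (2019), among others.

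Section 2 sets up the problem. Section 3 removes independence, Section 4 also removes the sign restriction, and Section 5 concludes. All proofs are in Appendix A.

## 2 Identification near the bunching point

### 2.1 The parameter of interest and the maintained assumptions

We observe a treatment $X$ and an outcome $Y=Y(X)$. The bunching point is normalized to zero, so $X=\max\{X^*,0\}$ for a latent selection variable $X^*$, and $P(X=0)>0$. Define
$$\mathrm{ATT}(x)=E[Y(x)-Y(0)\mid X=x],\qquad \mathrm{AME}=\lim_{x\downarrow0}\mathrm{ATT}(x)/x .$$
Write $E_0[V]=E[V\mathbf 1(X=0)]$, and let $0^+$ and $0^-$ denote one-sided limits. The letters $C$, $c$ and $\delta$ denote positive constants that may change from line to line. A parameter is *identified* if any two models that satisfy the stated assumptions and generate the same law of $(X,Y)$ give it the same value.

**Assumption 1** (Continuity). On some interval $(0,\delta)$:

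(i) $X$ has a continuous density, with limit $f_+\in(0,\infty)$ at $0^+$.

(ii) $m(x)=E[Y\mid X=x]$ is differentiable, and $y_0=m(0^+)$ and $m'(0^+)$ exist.

(iii) $E[Y(0)\mid X=x]$ is differentiable, and its derivative has a finite nonzero limit at $0^+$.

(iv) $\mathrm{ATT}(0^+)=0$.

The selection function is $s(x)=E[Y(0)\mid X^*=x]-y_0$. The mean value theorem gives CCGN's decomposition
$$\mathrm{AME}=m'(0^+)-s'(0^+).\tag{1}$$
The task is therefore to identify $s'(0^+)$. Let $\theta$ be its sign.

**Assumption 2** (Sign restriction). $\theta s(x)<0$ for all $x<0$.

**Assumption 3** (No break at the threshold). $s(0)=0$, and for all small $\delta>0$ the function $v\mapsto P(s(X^*)\le v,\ X^*<\delta)$ is differentiable at $v=0$.

These are CCGN's Assumptions 1–3, with the third stated in the localized form that their proof uses. As in their Lemma 1, $y_0-E[Y\mid X=0]=-E[s(X^*)\mid X=0]$, so these assumptions give
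$$\theta=\operatorname{sgn}\big(y_0-E[Y\mid X=0]\big).\tag{2}$$

### 2.2 The selection bias as a kink

The following is a signed version of CCGN's change-of-variables argument. It does not use Assumption 2.

**Lemma 1.** *Under Assumptions 1 and 3, the function $M(v)=P(s(X^*)\le v,\ X=0)$ satisfies, for some constant $M_1$,*
$$M(v)=M(0)+M_1v-\frac{f_+}{s'(0^+)}\max\{v,0\}+o(|v|)\qquad(v\to0).$$
*If Assumption 2 also holds, then $P(|s(X^*)|\le h,\ X=0)=\rho h+o(h)$ as $h\downarrow0$, where $\rho=f_+/|s'(0^+)|$.*

Let $\epsilon=Y-E[Y\mid X^*]$ and $\psi(t,x)=E[e^{it\epsilon}\mid X^*=x]$. Wherever its denominator is nonzero, the ratio
$$R(t)=P(X=0)\,\frac{E[e^{itY}\mid X=0]}{E[e^{itY}\mid X=0^+]}$$
is observable. CCGN assume that $\psi(t,0^+)=\psi(t,0)$ and that $\epsilon$ is independent of $X^*$ given $X=0$. They conclude that $s'(0^+)=2\pi\theta f_+/\int R(t)\,dt$. This evaluates a Fourier inversion at a jump of the density, where it returns the midpoint.

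**Proposition 2.1.** *Let Assumptions 1–3 hold, and let $\psi(t,x)=\psi(t,0^+)\ne0$ for all $t$ and all $x\le0$. Then $R$ is not absolutely integrable, and*
$$\lim_{h\downarrow0}\frac1{2\pi}\int R(t)e^{-h^2t^2/2}\,dt=\frac\rho2 .$$
*The principal value of $\frac1{2\pi}\int R$, if it exists, also equals $\rho/2$.*

For example, let $X^*$ have density $\frac12e^{-|x|}$, and let $Y(x)=X^*+Z$ for all $x$, with $Z$ an independent standard normal. Then $\mathrm{AME}=0$. But $R(t)=1/(2+2it)$ has principal value integral $\pi/2$, so CCGN's formula gives $\mathrm{AME}=-1$. Their identification claim remains true, as Theorem 3.1 shows, but the correction term must be halved.

## 3 Identification without independence

### 3.1 The restriction on dependence

Put $\bar s(x)=\min\{|s(x)|,1\}$. A *sector* is a set $\{t\ne0:|\arg t|\le\gamma\}$ with $\gamma<\pi/2$.

**Assumption 4.** The following hold:

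(i) $\psi(t,0^+)=\psi(t,0)$ for all real $t$.

(ii) For some $\alpha\in[1,2]$, all $x\le0$ and all $t$ in some interval $(0,t_0)$,
$$\psi(t,x)=\psi(t,0)\exp\{-d(x)t^\alpha+\ell(t,x)\}.$$
Here $d$ and $\ell$ are measurable, $d$ is real with $|d|\le C\bar s$, and $\ell(\cdot,x)$ is holomorphic on $\operatorname{Re}t>0$. On each sector, $|\ell(t,x)|\le\omega(|t|)\bar s(x)$ for some nondecreasing $\omega$ with $\omega(r)=o(r)$ as $r\to\infty$.

(iii) If $d\not\equiv0$, then $\inf_{x\le-\delta}|s(x)|>0$ for some $\delta$, and on $[-\delta,0]$:

- $X^*$ has a $C^1$ density $f$;
- $s$, $d$ and $\ell(t,\cdot)$ are $C^2$, and $s'\ne0$;
- $|\partial_x\ell|+|\partial_x^2\ell|\le\omega(|t|)$ on each sector.

(iv) If $\alpha=2$ and $d'(0^-)=0$, then $d''(0^-)=0$.

None of $\alpha$, $d$ and $\ell$ is assumed known. Part (i) is CCGN's Assumption 4(ii). Independence is the case $d=\ell=0$, in which parts (iii) and (iv) are vacuous. The term $d(x)t^\alpha$ accommodates changes of scale in a very smooth error component, and $\ell$ accommodates changes of lower order.

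**Proposition 3.1.** *Suppose that, given $X=0$, $\epsilon=\eta+\xi$, where $\eta$ is independent of $(X^*,\xi)$ and has any mean-zero law. Assumption 4(ii) holds in each of the following cases.*

*(a) $\xi=\sigma(X^*)U$, where $|\log(\sigma(x)/\sigma(0))|\le C\bar s(x)$ and $U$ is independent of $X^*$. The law of $U$ is normal, symmetric stable, Student, logistic or Laplace, with mean zero. If $\sigma$ is $C^2$ on $[-\delta,0]$, the conditions on $d$ and $\ell$ in (iii) hold too. Part (iv) matters only for normal $U$.*

*(b) $\xi=\tau U$, where $U$ is Laplace and independent of $(\tau,X^*)$. The law of $\tau>0$ given $X^*=0$ is unrestricted. Its law given $X^*=x$ has a density $k(\cdot,x)$ relative to that law, with $|\log k(\cdot,x)|\le C\bar s(x)$. In this case $d=0$.*

In case (a) the scale function is nonparametric and need not be monotone. In case (b) the shape of the error varies with $x$ over an infinite-dimensional family.

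### 3.2 Identifying the average marginal effect

**Theorem 3.1.** *Under Assumptions 1–4, AME is identified, as follows.*

*(a) Exactly one function $L$ is holomorphic on $\{\operatorname{Re}z>0,\ \operatorname{Im}z>0\}$ and has continuous boundary values $L(it)=R(\theta t)$ for all small $t>0$.*

*(b) For exactly one $a\ge1$, the function $z^aL(z)$ has a finite nonzero limit as $z\to\infty$ along some ray $\arg z=\beta\in(0,\pi/4]$. All such rays give the same limit $J$.*

*(c) With $\theta$ given by (2),*
$$\mathrm{AME}=m'(0^+)-\theta f_+\Lambda,\qquad
\Lambda=\begin{cases}\operatorname{Re}(1/J),&a=1,\\[4pt]
\displaystyle\lim_{\substack{z\to\infty\\ \arg z=\frac\pi2(1-1/a)}}\frac{\operatorname{Re}(1/L(z))}{\operatorname{Re}z},&a>1.\end{cases}\tag{3}$$

The theorem uses $R$ only near $t=0$, where its denominator cannot vanish. Under independence, $L(z)=E_0[e^{-z|s(X^*)|}]$, $a=1$ and $J=\rho$, so (3) is the corrected form of CCGN's Theorem 3.2.

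With conditionally normal errors, the continuation is simply a ratio of moment generating functions:
$$L(z)=P(X=0)\,\frac{E[e^{\theta zY}\mid X=0]}{E[e^{\theta zY}\mid X=0^+]}.$$
If the variance has a nonzero slope at the threshold, then $a=2$ and the relevant ray is the diagonal. On it $zL(z)\to0$, however small the slope. The limit that equals $\rho$ under independence is therefore not even approximately correct.

### 3.3 Sharpness

**Proposition 3.2.** *(a) Assumption 4(iv) cannot be dropped. There is a model with independent standard normal errors that satisfies Assumptions 1–4 and has $\mathrm{AME}=0$. For every value in $(0,1)$, an observationally equivalent model with conditionally normal errors satisfies Assumptions 1–3 and 4(i)–(iii) and has that value as its AME.*

*(b) If $\omega(r)=o(r)$ is weakened to $\omega(r)=O(r)$ in Assumption 4, AME is not identified, even when $d=0$.*

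In part (a) the regression slope is $m'(0^+)=1$. The data thus admit every effect between the one implied by independence and the uncorrected slope. The missing information is a single number, the curvature of the variance at the threshold.

**Corollary 3.3.** *Let Assumptions 1–3 and 4(i)–(iii) hold with $\alpha=2$ and $s'(0^-)=s'(0^+)$. If $d'(0^-)$ and $d''(0^-)$ are known, then AME is identified.*

In the normal case of Proposition 3.1(a), $d(x)=(v(x)-v(0))/2$, where $v(x)=\operatorname{Var}(Y\mid X^*=x)$ is taken to be finite. The function $v$ is observed for $x>0$. If it is $C^2$ across zero, both derivatives are therefore known. CCGN present homoskedasticity among light smokers as indirect evidence for independence among all nonsmokers. In this model, the evidence only has to carry over to two derivatives at the threshold.

## 4 Identification without the sign restriction

From now on $s$ may change sign among the bunchers, so (2) may fail. The kink in Lemma 1 still carries both the sign and the size of the selection bias.

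### 4.1 Dependence that is bounded at high frequencies

Let $A(t,x)=\psi(t,x)/\psi(t,0)$.

**Assumption 5.** Assumption 4(i) holds, $\psi(t,0)\ne0$ for all $t\ge t_0$ and some $t_0>0$, and:

(i) $s$ has finitely many zeros in $(-\infty,0]$. They have a neighborhood $\mathcal N$ in $(-\infty,0]$, a finite union of compact intervals, on which $X^*$ has a $C^2$ density $f$ and $s$ is $C^3$ with $s'\ne0$. On the rest of $(-\infty,0]$, $|s|$ is bounded away from zero.

(ii) $A$, $t\partial_tA$ and $t^2\partial_t^2A$ are bounded on $[t_0,\infty)\times(-\infty,0]$. Also, $\partial_xA$ and $\partial_x^2A$ are bounded on $[t_0,\infty)\times\mathcal N$.

Part (ii) involves no analyticity, and it is automatic under independence. It also holds if $\epsilon=\eta+\sigma(X^*)U$ with mutually independent $\eta$, $X^*$ and $U$, under two conditions. First, $\log\sigma$ is bounded, and is $C^2$ on $\mathcal N$. Second, the characteristic function $\phi$ of $U$ has no zeros, and $t\phi'/\phi$ and $t^2\phi''/\phi$ are bounded. Indeed, $A=\phi(\sigma(x)t)/\phi(\sigma(0)t)$, and $\log\phi$ has two bounded derivatives in $\log t$. Laplace and symmetric variance-gamma errors are examples.

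**Theorem 4.1.** *Let Assumptions 1, 3 and 5 hold, and let $\chi\in C_c^\infty(0,\infty)$ integrate to one. Then*
$$\mathrm{AME}=m'(0^+)-f_+\left(\lim_{T\to\infty}\frac1T\int itR(t)\chi(t/T)\,dt\right)^{-1}.$$

### 4.2 Nonseparable selection

Independence says that the outcome distributions of different types are translates of one another. The next assumption allows smooth increasing transformations in place of translations.

**Assumption 6.** As $x\downarrow0$, the law of $Y$ given $X=x$ converges weakly to a distribution function $H$ with finite mean. Let $U\sim H$. There is a measurable $q$ on $(-\infty,\delta)\times\mathbb R$, with $q(0,u)=u$, such that $Y(0)$ given $X^*=x$ has the law of $q(x,U)$ for $x\le0$, and has its mean for $0<x<\delta$. Moreover:

(i) For $x\le0$, $q(x,\cdot)$ is $C^\infty$. Uniformly in $x\le0$ and $u$, $\partial_uq\ge c>0$ and each $\partial_u^jq$, $j\ge1$, is bounded.

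(ii) $q(\cdot,u)$ is continuous on $[0,\delta)$ and differentiable on $(0,\delta)$, where $|\partial_xq|\le C(1+|u|)$. The limit $b(u)=\partial_xq(0^+,u)$ exists and is continuous in $u$.

(iii) For all $u$ in some open dense set, $b(u)\neq0$ and Assumption 3 holds with $q(\cdot,u)-u$ in place of $s$.

Under independence, $q(x,u)=u+s(x)$, and Assumption 6 follows from Assumptions 1, 3 and 4(i).

Identification now depends on the observable distribution $H$. Say that $H$ has a *spike* at $u$ if, for some even $n\ge2$, there are $h_k\downarrow0$, $\pi_k>0$ and decompositions $H=H_k+\pi_kN_k+E_k$ with the following properties. The function $N_k$ is the distribution function of a law supported within $o(h_k)$ of $u$, the function $H_k$ is $C^n$, and
$$h_k^n\max_{1\le j\le n}\|H_k^{(j)}\|_\infty+\|E_k\|_\infty=o(\pi_kh_k).\tag{4}$$
At the resolutions $h_k$, then, $H$ looks like a smooth law plus a small atom.

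Let $\mathcal P^K$ be the set of densities with finite mean whose derivatives of orders $0,\dots,K$ are bounded and uniformly continuous. It is a complete metric space under the norm $\int(1+|u|)|p|\,du+\sum_{j\le K}\|p^{(j)}\|_\infty$.

**Theorem 4.2.** *(a) Under Assumptions 1 and 6, if $H$ has spikes at a dense set of points, then $b$ is identified, and so is*
$$\mathrm{AME}=m'(0^+)-\int b\,dH .$$
*(b) For every integer $K\ge0$, the densities with a spike at every rational point contain a countable intersection of open dense subsets of $\mathcal P^K$.*

For generic error densities of any finite smoothness, smooth dependence therefore replaces both of CCGN's substantive assumptions. This genericity is topological, and textbook densities are not in the generic set. They cannot be, by the next result, which is why restrictions such as Assumptions 4 and 5 are needed for them.

**Proposition 4.1.** *Consider the models satisfying Assumptions 1 and 6 in which $q$ is jointly $C^\infty$, $\partial_xq$ never vanishes, and $X^*$ is bounded below and has a $C^\infty$ density on $(-\infty,\delta)$. In this class, AME is identified if and only if there is no open interval on which $H$ has a positive $C^\infty$ density.*

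## 5 Concluding remarks

A bunching design needs only one feature of the latent distribution: how quickly mean untreated outcomes change at the threshold. That feature can be identified when the convolution structure fails, and in the settings of Section 4 when the sign restriction fails too. The results also show where the design is fragile. With normal errors whose variance is flat at the threshold, the curvature of that variance must be restricted.

These results concern identification only. Their formulas involve high-frequency limits, and (3) may require an analytic continuation, so estimation will need regularization. I have not derived rates of convergence or re-estimated the effect of smoking.

## Appendix A: Proofs

Throughout, $\Phi$ and $\varphi$ denote the standard normal distribution function and density, and $v_+=\max\{v,0\}$.

### A.1 Proof of Lemma 1

For small $\delta$, $s$ is strictly monotone on $(0,\delta)$, with $s(x)=s'(0^+)x+o(x)$. Let $Q(v)=P(s(X^*)\le v,\ 0<X^*<\delta)$.

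If $s'(0^+)>0$, then $Q(v)=f_+v_+/s'(0^+)+o(|v|)$. If $s'(0^+)<0$, then $Q(v)=Q(0)+f_+(v_+-v)/s'(0^+)+o(|v|)$. By Assumption 3, $M+Q$ is differentiable at zero, which gives the expansion.

Under Assumption 2, $M$ is constant on one side of zero. The expansion then shows that its slope on the other side is $\rho$. ∎

### A.2 Proof of Proposition 2.1

Here $R(t)=E_0[e^{its(X^*)}]$. If $R$ were integrable, $M$ would be $C^1$, contrary to Lemma 1.

Let $W=|s(X^*)|$ and $\mu(h)=P(W\le h,\ X=0)$. By Lemma 1, $\mu(h)/h$ is bounded and tends to $\rho$. By Fubini's theorem, the damped integral equals
$$E_0\big[h^{-1}\varphi(W/h)\big]=\int_0^\infty\frac{\mu(hv)}{h}\,v\varphi(v)\,dv\ \longrightarrow\ \rho\int_0^\infty v^2\varphi(v)\,dv=\frac\rho2 .$$
The damped integral is also the average of $\frac1{2\pi}\int_{-T}^TR$ under the density $h^2Te^{-h^2T^2/2}$ on $T>0$. Hence it converges to the principal value when the latter exists. ∎

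### A.3 Proof of Proposition 3.1

The characteristic function of $\eta$ is a common factor of $\psi(t,x)$ and $\psi(t,0)$, so we may take $\eta=0$.

(a) In each case the characteristic function of $U$ satisfies $\log\phi(t)=-c_0t^\alpha+\lambda(t)$ for $t>0$, where $\lambda$ is holomorphic on $\operatorname{Re}t>0$ and $t\lambda'(t)$ is bounded on sectors. Up to a rescaling of $U$, the cases are as follows.

- Normal and stable: $\lambda=0$, and $\alpha\in(1,2]$ is the index.
- Laplace: $\alpha=1$, $c_0=0$ and $t\lambda'=-2t^2/(1+t^2)$.
- Logistic: $\phi=t/\sinh t$, $\alpha=c_0=1$ and $t\lambda'=1-2t/(e^{2t}-1)$.
- Student with $2\nu>1$ degrees of freedom: $\phi\propto t^\nu K_\nu(t)$, $\alpha=c_0=1$ and $t\lambda'=t(1-K_{\nu-1}/K_\nu)$. The Bessel function $K_\nu$ has no zeros in $\operatorname{Re}t>0$, and $K_{\nu-1}/K_\nu=1+O(1/|t|)$ at infinity (Watson, 1944, §§15.7 and 7.23). At zero, $tK_{\nu-1}/K_\nu\to0$.

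Set $d(x)=c_0(\sigma(x)^\alpha-\sigma(0)^\alpha)$ and $\ell(t,x)=\lambda(\sigma(x)t)-\lambda(\sigma(0)t)$. On each sector, both are bounded by $C|\log(\sigma(x)/\sigma(0))|$. Cauchy's estimate on a larger sector shows that $t^2\lambda''$ is bounded. So $\partial_x\ell$ and $\partial_x^2\ell$ are bounded when $\sigma$ is $C^2$.

(b) Let $\Pi$ be the law of $\tau$ given $X^*=0$. For $u\in[0,1]$ put
$$\psi_u(t)=\int(1+\tau^2t^2)^{-1}k(\tau,x)^u\,d\Pi(\tau),$$
which is holomorphic on $\operatorname{Re}t>0$. For fixed $t$ with $|\arg t|\le\gamma$, the arguments of the numbers $(1+\tau^2t^2)^{-1}$ lie within $\gamma$ of $-\arg t$. Hence
$$|\psi_u(t)|\ge\cos\gamma\int|1+\tau^2t^2|^{-1}k^u\,d\Pi>0,$$
and so $|\partial_u\psi_u/\psi_u|\le C\bar s(x)/\cos\gamma$. Take $\ell=\int_0^1(\partial_u\psi_u/\psi_u)\,du$. ∎

### A.4 Proof of Theorem 3.1

The sign $\theta$ is identified by (2). Replacing $Y$ by $-Y$ replaces $R(t)$ by $R(-t)$ and $\ell(t,x)$ by $\overline{\ell(\bar t,x)}$, and preserves the assumptions. So assume $\theta=1$. If $d\equiv0$, take $\alpha=1$. Write $w(x)=-s(x)\ge0$, $W=w(X^*)$ and $\mu(h)=P(W\le h,\ X=0)$. By (1), part (c) amounts to $\Lambda=1/\rho$.

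*Step 1: continuation.* For $0<\arg z\le\pi/2$, define
$$\Psi(z,x)=-zw(x)-d(x)(-iz)^\alpha+\ell(-iz,x),\qquad L(z)=E_0\big[e^{\Psi(z,X^*)}\big].$$
For each $\beta>0$ we have $\operatorname{Re}\Psi\le C(1+|z|^2)$ on $\beta\le\arg z\le\pi/2$, uniformly in $x$. Thus $L$ is holomorphic in the open quadrant and continuous up to the positive imaginary axis, and
$$|L(z)|\le e^{C(1+|z|^2)}\qquad(\beta\le\arg z\le\pi/2).\tag{5}$$

By Assumption 4(i), $E[e^{itY}\mid X=0^+]=e^{ity_0}\psi(t,0)$, which is nonzero for small $t$. On $\{X=0\}$ we have $Y=y_0-W+\epsilon$. Assumption 4(ii) then gives $L(it)=R(t)$ for small $t>0$. A holomorphic function with zero boundary values on a segment vanishes identically, by the reflection principle. This proves (a).

*Step 2: choice of ray.* Let $z=re^{i\beta}$.

If $\alpha>1$, choose $\beta=\frac\pi2(1-1/\alpha)$. Then $-d(x)(-iz)^\alpha=ir^\alpha d(x)$ is purely imaginary.

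If $\alpha=1$, this term is $izd(x)$, whose real part is at most $Crw(x)\sin\beta$. Choose $\beta\in(0,\pi/4]$ with $C\tan\beta\le1/4$.

In both cases $|\ell|\le\omega(r)w$ with $\omega(r)=o(r)$. So, for large $r$,
$$\operatorname{Re}\Psi(z,x)\le-crw(x)\quad\text{for all }x\le0,\qquad c=\tfrac12\cos\beta.\tag{6}$$
Steps 3 and 4 take limits along this ray.

*Step 3: the case $\alpha=1$ or $d'(0^-)=0$.* If $\alpha=1$ and $d\not\equiv0$, let $\kappa=\lim_{x\uparrow0}d(x)/w(x)$, which exists by (iii). Otherwise let $\kappa=0$. Put $\zeta=(1-i\kappa)z$, so that $\operatorname{Re}\zeta\ge cr$.

By Lemma 1, $\mu(h)/h$ is bounded and tends to $\rho$. Substituting $h=v/r$ and using dominated convergence,
$$\zeta E_0[e^{-\zeta W}]=\zeta^2\int_0^\infty e^{-\zeta h}\mu(h)\,dh\to\rho .$$
The same bound on $\mu$ gives $E_0[W^je^{-crW}]=O(r^{-j-1})$ for $j=1,2$.

Both $\Psi$ and $-\zeta w$ have real part at most $-crw$. Hence $|e^\Psi-e^{-\zeta w}|\le|\Psi+\zeta w|e^{-crw}$. By parts (ii)–(iv) of Assumption 4,
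$$|\Psi+\zeta w|\le\omega(r)w+\begin{cases}rw\,\varepsilon(w),&\alpha=1,\\ Cr^\alpha w^2,&1<\alpha<2,\\ r^2w^2\varepsilon(w),&\alpha=2,\end{cases}$$
where $\varepsilon$ is bounded and $\varepsilon(0^+)=0$. This uses that, when $d\not\equiv0$, $w(x)$ is comparable to $|x|$ on $[-\delta,0]$ and bounded away from zero elsewhere.

After multiplication by $e^{-crw}$, each term has $E_0$-expectation $o(1/r)$. Therefore
$$zL(z)\to\frac{\rho}{1-i\kappa}.$$
So $a=1$ has the property in (b), and $\operatorname{Re}(1/J)=1/\rho$.

*Step 4: the case $\alpha>1$ and $d'(0^-)\ne0$.* Shrink $\delta$ so that $d'\neq0$ on $[-\delta,0]$. Part (iii) continues to hold, since $s$ is strictly monotone on the original interval. Primes now denote derivatives in $x$, taken from the left at zero. Lemma 1 and (iii) give $f(0)/s'(0)=\rho$, so $f(0)>0$.

We have $\Psi=zs+ir^\alpha d+\ell$ and $\Psi(z,0)=0$. Uniformly on $[-\delta,0]$,
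$$\Psi'=r^\alpha(id'+o(1)),\qquad\Psi''=r^\alpha(id''+o(1)).$$
By (6), the types $x\le-\delta$ make an exponentially small contribution. Integrating by parts,
$$L(z)=\frac{f(0)}{\Psi'(z,0)}-\int_{-\delta}^0e^{\Psi}\Big(\frac f{\Psi'}\Big)'dx+O(e^{-cr}).$$

Uniformly in $x$, $(f/\Psi')'=r^{-\alpha}(k(x)+o(1))$, where $k=(f/(id'))'$ is continuous. With $k_0=k(0)/f(0)$, the function $k-k_0f$ is continuous and vanishes at zero. Since $|e^\Psi|\le e^{-cr|x|}$, the integral above equals $r^{-\alpha}(k_0L(z)+o(1/r))$. Thus
$$L(z)\,(1+k_0r^{-\alpha})=\frac{f(0)}{\Psi'(z,0)}+o(r^{-\alpha-1}).$$
Because $\alpha>1$, it follows that $L(z)=f(0)\Psi'(z,0)^{-1}(1+o(1/r))$. In particular, $z^\alpha L(z)$ has a finite nonzero limit, so $a=\alpha$ has the property in (b).

Because $\alpha\le2$, we also get $1/L(z)=\Psi'(z,0)/f(0)+o(r)$. Finally, $\operatorname{Re}\Psi'(z,0)=s'(0)\operatorname{Re}z+o(r)$. Hence
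$$\frac{\operatorname{Re}(1/L(z))}{\operatorname{Re}z}\to\frac{s'(0)}{f(0)}=\frac1\rho .$$

*Step 5: uniqueness of $a$ and $J$.* We use the following form of the Phragmén–Lindelöf theorem (Titchmarsh, 1939, §§5.61 and 5.64). Let $F$ be holomorphic inside an angle of opening less than $\pi/2$ and continuous on its closure, with $|F(z)|\le Ce^{C|z|^2}$. If $F$ has finite limits at infinity along both sides, then these limits are equal.

Suppose $(a_1,\beta_1)$ and $(a_2,\beta_2)$ have the property in (b), with $a_1\le a_2$. Then $F(z)=z^{a_1}L(z)$ has finite limits on both rays. These limits are equal, trivially if $\beta_1=\beta_2$, and otherwise by (5) and the theorem just stated. The first is nonzero, while the second would be zero if $a_1<a_2$. So $a_1=a_2$ and the limits agree.

This proves (b), and Steps 3 and 4 give (c). Every object in (3) is determined by the law of $(X,Y)$. ∎

### A.5 Proof of Proposition 3.2

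(a) In the baseline model, $X^*$ is uniform on $[-1,1]$ and $Y(x)=X^*+Z$ for all $x$, with $Z$ an independent standard normal.

Fix $\kappa>0$. For $w\in(0,1)$ and $\tau>0$, let
$$D(w,\tau)=\Phi\Big(\frac w{\sqrt\tau}\Big)-\Phi\Big(\frac{w-1}{\sqrt\tau}\Big),\qquad u=\frac{D-\Phi(\kappa)}{\Phi(-\kappa)}.$$
Then $u_\tau=\frac12u_{ww}$, $u_\tau<0$ and $u(w,0^+)=1$. The equation $u(w,T(w))=0$ defines a smooth function $T$, symmetric about $1/2$. Since $D\le(2\pi\tau)^{-1/2}$ and $\Phi(\kappa)>1/2$, we have $T<2/\pi<1$. Define
$$p(w)=\tfrac12u_w(w,T(w))\,T'(w)=-\tfrac12u_\tau(w,T(w))\,T'(w)^2\ge0 .$$

The function $k(w)=w/\sqrt{T(w)}$ solves $\Phi(k)-\Phi(-k(1-w)/w)=\Phi(\kappa)$. The second term, extended by zero to $w\le0$, is $C^\infty$ near $(k,w)=(\kappa,0)$. By the implicit function theorem, $k$ is smooth up to $w=0$, with $k(0)=\kappa$. So $T=w^2/k^2$ is smooth up to zero, and so is
$$p(w)=\Big(\frac wk\Big)'\,\frac{\varphi(k)-\varphi(k(1-w)/w)}{\Phi(-\kappa)},\qquad p(0)=\frac{\varphi(\kappa)}{\kappa\Phi(-\kappa)}.$$
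The value $p(0)$ tends to $\infty$ as $\kappa\downarrow0$ and to $1$ as $\kappa\to\infty$. It therefore takes every value in $(1,\infty)$.

For real $t$, let $g(w,\tau)=e^{-itw+t^2\tau/2}$ and $I(w)=\int_0^{T(w)}(u_wg-ug_w)\,d\tau$. Since $u_{ww}g-ug_{ww}=2\partial_\tau(ug)$,
$$I'(w)=2p(w)\,g(w,T(w))-2e^{-itw}.$$
Also $u$ is bounded and $|u_w|\le C\tau^{-1/2}$, so $|I(w)|\le C\sqrt{T(w)}\to0$ at both ends of $(0,1)$. Hence
$$\int_0^1e^{-itw-t^2(1-T(w))/2}\,p(w)\,dw=e^{-t^2/2}\int_0^1e^{-itw}\,dw.\tag{7}$$
Taking $t=0$ shows that $p$ is a density.

Let $b=1/p(0)$ and $W\sim p$. With probability $1/2$ let $X^*=-W/b$, and otherwise let $X^*$ be uniform on $(0,1)$. Set $\sigma^2(x)=1-T(-bx)$ for $-1/b<x<0$, and $\sigma=1$ elsewhere. Define
$$Y(x)=bX^*+\sigma(X^*)Z+(1-b)x .$$
By (7), this model and the baseline generate the same law of $(X,Y)$. The density of $X^*$ is continuous at zero and smooth to its left. Also $s(x)=bx$, $\alpha=2$, $d=(\sigma^2-1)/2$ and $\ell=0$. So Assumptions 1–3 and 4(i)–(iii) hold, and $\mathrm{AME}=1-b$ ranges over $(0,1)$.

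(b) Let $X^*$ have density $\frac12e^{-|x|}$, and let $V,V',V''$ be independent standard exponentials. For $x\le0$ put $\sigma(x)=2-e^x$ and $s(x)=x+1-\sigma(x)$. For $x>0$ put $\sigma(x)=1$ and $s(x)=2x$. Let
$$Y(x)=s(X^*)+\sigma(X^*)(1-V)-x .$$
Assumptions 1–3 hold, and $\mathrm{AME}=-1$. The weakened Assumption 4 holds with $d=0$, $\omega(r)=r+C$ and
$$\ell(t,x)=it(\sigma(x)-1)+\log(1+it)-\log(1+i\sigma(x)t).$$

Given $X^*$, let $B$ be an independent Bernoulli variable with mean $1-1/\sigma(X^*)$. Comparing Laplace transforms shows that $\sigma V$ and $V'+B\sigma V''$ have the same conditional law. Put $S=X^*-B\sigma(X^*)V''$. Then $(X,Y)$ has the law of $(\max\{S,0\},\ S+1-V')$.

Moreover $P(-h\le S\le0)=h/2+o(h)$, since $B=0$ with conditional probability tending to one as $X^*\uparrow0$. So the model with selection variable $S$ and $Y(x)=S+1-V'$ satisfies Assumptions 1–4. It has independent errors and $\mathrm{AME}=0$. ∎

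### A.6 Proof of Corollary 3.3

By Theorem 3.1, we may assume $d'(0^-)=0$ and $\gamma:=d''(0^-)\ne0$. As before, take $\theta=1$, and let $b=s'(0^+)>0$. Lemma 1 and $s'(0^-)=b$ give $f(0)=f_+$.

On the ray $z=re^{i\pi/4}$, substitute $x=-v/r$ in the definition of $L$. By (6) and dominated convergence,
$$zL(z)\to J=f_+\int_0^{\infty e^{i\pi/4}}e^{-bu+\gamma u^2/2}\,du .$$
If $\gamma<0$, rotate the contour to the real axis to get $J=f_+\int_0^\infty e^{-bu+\gamma u^2/2}\,du$. If $\gamma>0$, rotate it to the imaginary axis to get
$$\operatorname{Im}J=f_+\sqrt{\pi/(2\gamma)}\,e^{-b^2/(2\gamma)}.$$
In each case the integrand decays exponentially on the connecting arcs. Both expressions are strictly decreasing in $b>0$, so $J$ determines $b$. ∎

### A.7 Proof of Theorem 4.1

The argument is the standard one for pseudolocality of pseudodifferential operators. For $t\ge t_0$ we have $R(t)=E_0[e^{its(X^*)}A(t,X^*)]$. Take a smooth cutoff $\varrho$ on $(-\infty,0]$ that equals one near the zeros of $s$ and is supported in the relative interior of $\mathcal N$. Split $R=R_1+R_2$ with weights $\varrho$ and $1-\varrho$.

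Integrating by parts twice in $x$, and using $s(0)=0$ and $A(t,0)=1$,
$$R_1(t)=\int_{-\infty}^0e^{its}A\varrho f\,dx=\frac{f(0^-)}{it\,s'(0^-)}+O(t^{-2}).$$

On the support of $1-\varrho$, $|s|$ is bounded away from zero. The second $t$-derivative of $tA(t,x)\chi(t/T)$ is $O(1/T)$, on a support of length $O(T)$. Integrating by parts twice in $t$ therefore gives $T^{-1}\int itR_2(t)\chi(t/T)\,dt=O(1/T)$. So the limit in the theorem is $f(0^-)/s'(0^-)$.

It remains to match the two sides of the threshold. Near $v=0$, each negative zero of $s$ contributes a differentiable function to $M(v)$. The zero at $x=0$ contributes an affine function minus $v_+f(0^-)/s'(0^-)$, up to $o(|v|)$. Lemma 1 then gives $f(0^-)/s'(0^-)=f_+/s'(0^+)$, and (1) completes the proof. ∎

### A.8 Proof of Theorem 4.2

(a) Let $g(x,\cdot)$ be the inverse of $q(x,\cdot)$. By Assumption 6(i), each derivative of $g$ in its second argument is uniformly bounded. For bounded $F$, put $\mathcal TF(y)=E_0[F(g(X^*,y))]$. Then $G(y):=P(Y\le y,\ X=0)$ equals $\mathcal TH(y)$.

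Let $u$ be a spike in the open dense set of Assumption 6(iii). Define the central difference
$$\Delta_kF=\sum_{j=0}^n(-1)^j\binom nj F\big(u+(n/2-j)h_k\big).$$
By the chain rule and (4), $\Delta_k\mathcal TH_k$ and $\Delta_k\mathcal TE_k$ are $o(\pi_kh_k)$.

Let $M_u(v)=P(q(X^*,u)-u\le v,\ X=0)$. Since $\partial_uq$ is bounded, there are $\eta_k=o(h_k)$ such that, for all $v$,
$$M_u(v-\eta_k)\le\mathcal TN_k(u+v)\le M_u(v+\eta_k).$$
The proof of Lemma 1 applies to $q(\cdot,u)-u$. It shows that $M_u(v)$ is an affine function minus $f_+v_+/b(u)$, up to $o(|v|)$.

The operator $\Delta_k$ annihilates affine functions. It maps $y\mapsto(y-u)_+$ to $c_nh_k$, where $c_n=(-1)^{n/2-1}\binom{n-2}{n/2-1}\ne0$. Hence
$$\frac{\Delta_kG}{\pi_kh_k}\to-\frac{c_nf_+}{b(u)} .$$

Two observationally equivalent models share $H$, $G$ and $f_+$. Their functions $b$ thus agree at all spikes in the intersection of two open dense sets. By continuity they agree everywhere. Dominated convergence and Assumption 6(ii) give $s'(0^+)=\int b\,dH$.

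(b) Fix an even $n\ge K+4$. For rational $u$ and an integer $k\ge1$, let $O_{u,k}$ be the set of densities in $\mathcal P^K$ whose distribution function can be written as $H_0+\pi N+E$, as follows. For some $h\in(0,1/k)$ and $\pi>0$, $N$ is the distribution function of a law on $[u-h/k,u+h/k]$, and
$$h^n\max_{1\le j\le n}\|H_0^{(j)}\|_\infty+\|E\|_\infty<\pi h/k .$$
This set is open, since small perturbations can be absorbed in $E$.

To see that it is dense, note that mollification approximates any element of $\mathcal P^K$ by a density $p_0$ with bounded derivatives of all orders. Let $\chi$ be a $C^\infty$ density supported in $[-1,1]$, let $\pi=h^{K+2}$, and put
$$p_h(y)=(1-\pi)p_0(y)+\pi\,\frac kh\,\chi\Big(\frac{k(y-u)}h\Big).$$
Then $p_h\to p_0$ in $\mathcal P^K$ as $h\downarrow0$. Also $p_h\in O_{u,k}$ for small $h$, with $E=0$, because $h^n=o(h^{K+3})$.

Every element of $\bigcap_{u,k}O_{u,k}$ has a spike at every rational point. ∎

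### A.9 Proof of Proposition 4.1

The sign of $\partial_xq$ is that of $\int u\,dH-E[Y\mid X=0]$, so it is identified. Replacing $Y$ by $-Y$ if necessary, take it to be positive. Let $f$ be the density of $X^*$, and let $g$ and $G$ be as in A.8.

*Sufficiency.* We have $\partial_xg<0$, $g(0,y)=y$ and $\partial_xg(0,y)=-b(y)$. The substitution $v=g(x,y)$ gives
$$G(y)=\int_y^\infty H(v)k(v,y)\,dv,\qquad k(y,y)=f_+/b(y).$$
The kernel $k$ is smooth on $v\ge y$ and vanishes for large $v$, locally uniformly in $y$.

Let $K$ be the difference of the kernels of two observationally equivalent models. Differentiating $\int_y^\infty H(v)K(v,y)\,dv=0$ from the right gives
$$H(y)K(y,y)=I_1(y),\qquad I_j(y):=\int_y^\infty H(v)\,\partial_y^jK(v,y)\,dv .$$
Consider the open set on which the two functions $b$ differ, that is, on which $K(y,y)\ne0$. All the $I_j$ are continuous, so $H$ is continuous on this set, and there
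$$I_j'(y)=I_{j+1}(y)-H(y)\,\partial_y^jK(v,y)\big|_{v=y}.$$
By induction, $H$ is $C^\infty$ on this set. If $H$ has a positive $C^\infty$ density on no interval, the set has $H$-measure zero. So $\int b\,dH$ is the same in both models.

*Necessity.* Suppose $H$ has a positive $C^\infty$ density on an open interval $I$. Choose $\zeta\in C_c^\infty(I)$ with $\int\zeta=1$. Choose a smooth $\xi$ with
$$\xi(0)=0,\qquad\xi'(0)=1,\qquad\int_{-\infty}^0\xi f\,dx=0 .$$
Take its support so close to zero that $g$ is smoothly defined, with values in $I$, near $\operatorname{supp}\xi\times\operatorname{supp}\zeta$. For small $\varepsilon$, define $\tilde g$ near this compact set by
$$H(\tilde g(x,y))=H(g(x,y))+\varepsilon\xi(x)\zeta(y),$$
and let $\tilde g=g$ elsewhere.

Its inverse $\tilde q$ is a smooth, compactly supported, $C^1$-small perturbation of $q$ with $\tilde q(0,u)=u$. So the resulting model stays in the class, where Assumption 6(iii) holds automatically by smoothness and monotonicity. Since $\int_{-\infty}^0\xi f=0$, the function $G$ is unchanged.

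For units with $X>0$, keep the observed outcome and replace $Y(0)$ by $Y(0)-\varepsilon\xi(X)$, which matches the mean of $\tilde q(X,U)$. The law of $(X,Y)$ is unchanged, while $s'(0^+)$ falls by $\varepsilon$. By (1), AME is not identified. ∎
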